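# A Cubic Law for Nonnegative Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations the constraint $X\ge0$ can save in low rank matrix completion. For a nonnegative $n\times n$ matrix, let $d$ and $d_+$ be the numbers of random entries per row that make its completion unique, without and with the constraint. With no assumption on rank or coherence, we prove that $d\le C\log n\cdot\min\{d_+^3,\sqrt n\,d_+\}$. Explicit matrices of rank five with entries $0,1,2$ attain the first bound up to the logarithm and the second up to a constant. In particular, the largest possible saving is a factor of order exactly $\sqrt n\log n$. Some matrices need a constant fraction of their entries without the constraint and only $\mathcal O(n^{3/2}/\log n)$ entries with it.

**AMS subject classifications:** 15A83, 15B48, 05C80

**Key words:** Matrix completion, nonnegative matrices, low rank, sampling complexity.

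## 1 Introduction

Matrix completion asks for a low rank matrix when only some of its entries are known. Let $A\in\mathbb R^{n\times n}$ have rank $r\ge1$, let $\Omega$ contain each position independently with probability $p$, and let $P_\Omega$ keep the entries in $\Omega$. A *completion* is a solution of

$$\operatorname{rank}(X)\le r,\qquad P_\Omega(X)=P_\Omega(A).\tag{1.1}$$

For $\mu_0$-incoherent matrices the sampling complexity is now settled. Following Candès and Recht [1], Candès and Tao [2] showed that order $\mu_0rn\log n$ entries are necessary in the worst case. Hariri [3] and Yan et al. [4] recently proved that this many suffice. Uniqueness for generic matrices is studied in [5, 6]. None of these results uses the signs of the entries.

Many data matrices are nonnegative, and for sparse vectors nonnegativity is known to improve recovery thresholds [7]. Xu et al. [8] gave an algorithm for completion with nonnegative factors. Kubjas and Metsälampi [9] studied the existence of completions of low nonnegative rank, and their uniqueness in rank one. Song and Ng [10] proposed Riemannian methods for the model

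$$\text{minimize }\ \tfrac12\|P_\Omega(X)-P_\Omega(A)\|_F^2\quad\text{subject to }\ \operatorname{rank}(X)=r,\ \ X\ge0.\tag{1.2}$$

They observed numerically that the constraint reduces the number of samples needed, although their sampling bound does not benefit from it.

In this paper, we determine how large this reduction can be. Let $d(A)$ be the least value of $np$ for which, with probability at least $1/2$, $A$ is the only completion. For $A\ge0$, define $d_+(A)$ in the same way using nonnegative completions. Thus $d_+(A)$ is the number of samples per row at which $A$ becomes the unique global minimizer of (1.2). We prove that every nonnegative $A$ satisfies

$$d(A)\le C\log n\cdot\min\{d_+(A)^3,\ \sqrt n\,d_+(A)\}.$$

Explicit examples match this bound to within a factor $\log n$ over the whole range from $d_+\asymp\log n$ to $d\asymp n$. They also give

$$\sup_{A\ge0}\frac{d(A)}{d_+(A)}=\Theta(\sqrt n\log n).$$

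We know of no earlier example with a polynomial saving, and of no earlier sharp bound on the saving over all nonnegative matrices. The results concern uniqueness in (1.2), and make no claim about a particular algorithm.

The paper proceeds as follows. In Section 2, we construct other nonnegative completions when samples are scarce. In Section 3, we bound the saving. In Section 4, we analyze the extremal examples. Section 5 contains concluding remarks.

## 2 Obstructions to nonnegative completion

### 2.1 Mathematical preliminaries

Throughout, $n$ is sufficiently large, and $c,C$ are positive absolute constants that may change between occurrences. A *line* is a row or a column. We view $\Omega$ as a bipartite graph on the lines.

Requiring rank exactly $r$, as in (1.2), does not change $d_+$. Given a nonnegative completion of smaller rank, change its entries to those of $A$ one at a time, and stop just before the rank reaches $r$. Increasing the next entry by any positive amount then gives a nonnegative completion of rank $r$.

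Uniqueness is preserved when observations are added. To prove $d_+(A)\ge np$, it therefore suffices to find a second nonnegative completion with probability greater than $1/2$ at rate $p$. For example, if $np=\frac12\log n$, then with probability $1-o(1)$ some row is unobserved, and we may add a nonzero row of $A$ to it. Hence

$$d_+(A)\ge\tfrac12\log n.\tag{2.1}$$

**Definition 2.1.** For a set $J$ of columns of $Y$, or a set $J$ of rows, let $s(J)$ be the drop in rank when $J$ is deleted. The *strength* of $Y$ is

$$\sigma(Y)=\min\{|J|/s(J):\ s(J)\ge1\},$$

with $\sigma(Y)=\infty$ if $Y$ has rank zero.

Recall that $A$ is $\mu_0$-incoherent if the orthogonal projections onto its row and column spaces have diagonal entries at most $\mu_0r/n$. For a set $J$ of columns, the row space contains a subspace of dimension $s(J)$ supported on $J$. The diagonal entries indexed by $J$ therefore sum to at least $s(J)$. The same holds for rows, so

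$$n/\sigma(A)\le\mu_0r.\tag{2.2}$$

We use three known facts.

- **Base packing** [11]. If $q$ is a positive integer and $\sigma(Y)\ge q$, then $Y$ has $q$ disjoint row bases and $q$ disjoint column bases.
- **Cross formula.** If $I$ is a row basis and $J$ a column basis of $Y$, then $Y_{IJ}$ is invertible and $Y_{ij}=Y_{iJ}Y_{IJ}^{-1}Y_{Ij}$.
- **Zero patterns** [12]. A list of $m$ polynomials of degree at most $\delta$ in $v$ variables has at most $\binom{m\delta+v}{v}\le(m\delta+1)^v$ patterns of zero and nonzero values.

### 2.2 Constructing other completions

In this subsection, $A\ge0$ and $J$ is a set of $k$ columns with $s=s(J)\ge1$. By transposition, the bounds also hold for sets of rows.

**Lemma 2.1.** *With $h=\lceil s/2\rceil$, we have $d_+(A)\ge c\,(ns/k)\,n^{-1/(h+1)}$.*

*Proof.* Take $p=(s/k)\,n^{-1/(h+1)}/(8e)$. The probability that some row has more than $h$ observations in $J$ is at most $n(ekp/(h+1))^{h+1}\le1/16$. The probability that the first row has at least $h$ is at most $kp/h<1/10$. Suppose neither event occurs.

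Choose distinct numbers $t_j$, $j\in J$. For each row $i$, choose a polynomial $f_i$ of degree less than $h$ with $f_i(t_j)=\sqrt{A_{ij}}$ at its observed positions in $J$. The matrix $(f_i(t_j)^2)$ is nonnegative and has rank at most $2h-1\le s$. Substituting it for the columns $J$ gives a nonnegative completion. One further value of $f_1$ can be prescribed freely, so this completion is not unique. $\square$

The next lemma is a two-colour version of the usual rank one completion along a tree.

**Lemma 2.2.** *Suppose the observed positions in a block $F\times J^*$ form a forest. Then there are nonnegative $z,z'\in\mathbb R^F$ and numbers $b_j>0$ such that each column $j$ of the block agrees, at its observed positions, with one of the vectors $b_jz$ and $b_jz'$.*

*Proof.* Working outwards from a root in each component, give every vertex a positive weight and a colour, red or blue. An edge with $A_{ij}=0$ must join different colours. An edge with $A_{ij}>0$ must join equal colours, with weights whose product is $A_{ij}$. Let $b_j$ be the weight of column $j$. Let $z$ hold the weights of the red rows and $z'$ those of the blue rows, with zeros elsewhere. Red columns use $z$ and blue columns use $z'$. $\square$

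**Lemma 2.3.** *If $s\ge2$, then $d_+(A)\ge\frac14(n/k)^{1/2}$.*

*Proof.* Take $nkp^2=1/16$. The expected number of cycles among the observations in the columns $J$ is at most $\sum_{l\ge2}(nkp^2)^l=1/240$. The first row is observed in $J$ with probability at most $kp\le1/4$. If there is no cycle and no such observation, Lemma 2.2 replaces these columns by a nonnegative block of rank at most two, in which $z_1,z_1'\ge0$ are arbitrary. $\square$

When $s=1$, only one new direction is available. We obtain a second from the other columns, at the price of rescaling some rows. The cube root below is the threshold under which this rescaling does not spread. The proof counts witness graphs, as in bootstrap percolation [13].

**Lemma 2.4.** *We have $d_+(A)\ge c\,(n/k)^{1/3}$.*

*Proof.* Take $n^2kp^3=c_0$, a small constant. By (2.1) we may assume $np\ge1$. Fix a nonzero row $i_0$, and start with $F=\emptyset$ and $J^*=J$. While some row outside $F\cup\{i_0\}$ has at least two observations in $J^*$, add it to $F$ and add all its observed columns to $J^*$. Let $G$ be the graph of observations on $F\times J^*$. We claim that, with probability greater than $1/2$, the final $G$ is a forest and $i_0$ has no observation in $J^*$.

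As long as $G$ is a forest, each new row merges at least two components. By induction, every component has more columns from $J$ than it has rows.

Suppose the claim fails. If a cycle appears, take a connected spanning subgraph, with exactly one cycle, of the first component to contain one. Otherwise take a component of $G$ together with one edge to $i_0$. In either case, remove the columns outside $J$ that have degree one. The resulting graph has $f$ rows, $g$ columns in $J$ and $h$ other columns, with $1\le f\le g$. Its number of edges is at least $g+2h$ and at most $f+g+h$, so $h\le f$.

For a given unicyclic shape, the expected number of such graphs is at most

$$n^{f+h}k^gp^{f+g+h}\le(np)^{2g}(kp)^g=c_0^{\,g}.$$

For a tree through $i_0$, the same count is divided by $np\ge1$. There are at most $4^v$ unlabelled trees on $v$ vertices, and here $v\le3g$. Hence there are at most $C^g$ shapes, counting the kinds of the vertices and the extra edge or root. The claim follows from $\sum_{g\ge1}(Cc_0)^g<1/2$.

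Now assume the event in the claim. If a nonzero row of $A$ is supported on $J$, adding it to row $i_0$ gives a second nonnegative completion. Otherwise the sum $w$ of the columns outside $J$ is positive on every nonzero row.

Apply Lemma 2.2 to $F\times J^*$. A nonzero row $i\notin F$ has at most one observation in $J^*$. For one sufficiently large $K$, we can therefore choose $z_i,z_i'\ge0$ with $z_i+z_i'=Kw_i$ that reproduce this observation. On zero rows, set $z_i=z_i'=0$. Then

$$z+z'=KDw$$

for a nonnegative diagonal matrix $D$ with $D_{ii}=1$ for $i\notin F$.

For $j\in J^*$, let column $j$ of $X$ be $b_jz$ or $b_jz'$, as assigned by Lemma 2.2. For $j\notin J^*$, let it be $D$ times column $j$ of $A$. Rows in $F$ have no observations outside $J^*$, so $X$ is nonnegative and agrees with $A$ on $\Omega$. If $V$ is the span of the columns of $A$ outside $J$, then all columns of $X$ lie in $DV+\mathbb Rz$. Thus $\operatorname{rank}X\le r$. Finally, $z_{i_0}$ is free in $[0,Kw_{i_0}]$, so $X$ is not unique. $\square$

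## 3 Comparison of the sampling complexities

We next bound $d(A)$ in terms of the strength. The following lemma adapts the sparse basis argument that Golovnev, Regev and Weinstein [14] and Alon et al. [15] used for the minrank of random graphs.

**Lemma 3.1.** *Let $q$ be a positive integer with $pq\ge C\log n$, and fix $B\in\mathbb R^{n\times n}$ with $\sigma(B)\ge q$. With probability at least $1-1/n$, there is no matrix $Y$, indexed by the positions left after deleting some number $h$ of lines, such that*

*(i) $\sigma(Y)\ge q$ and $\operatorname{rank}Y\le\operatorname{rank}B+10$;*

*(ii) the set $E=\{(i,j):Y_{ij}\ne B_{ij}\}$ misses $\Omega$, and $|E|\ge q\max\{1,h/10\}$.*

*Proof.* We count the possible sets $E$ of size $M$. Put $t=M/q\ge1$. Since $h\le10t$, there are $n^{\mathcal O(t)}$ choices for the deleted lines.

Fix $q$ disjoint row bases of $B$ in advance. One of them, $I_0$, has at most $t$ rows meeting $E$. Removing these rows and the deleted lines from the rows $I_0$ of $B$ leaves a submatrix of $Y$ of rank at least $\operatorname{rank}B-11t$. Choose a maximal independent set of its rows.

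By base packing, $Y$ has a row basis containing at most $t$ positions of $E$. Use rows of that basis to extend the chosen set to a row basis $I$ of $Y$. Then $I$ contains at most $t$ positions of $E$. It arises from $I_0$ by at most $11t$ deletions and $11t+10$ additions, so there are $n^{\mathcal O(t)}$ choices for it. Choose a column basis $J$ in the same way.

The rows $I$ and columns $J$ contain at most $2t$ positions of $E$, which can be chosen in $n^{\mathcal O(t)}$ ways. Regard the entries of $Y$ at these positions as variables. By the cross formula, $(i,j)\in E$ exactly when

$$Y_{iJ}\operatorname{adj}(Y_{IJ})Y_{Ij}-B_{ij}\det Y_{IJ}\ne0.$$

These are at most $n^2$ polynomials of degree at most $n+1$ in at most $2t$ variables, so they have $n^{\mathcal O(t)}$ zero patterns.

Altogether there are at most $n^{C_1M/q}$ sets $E$, for an absolute constant $C_1$. Each misses $\Omega$ with probability at most $e^{-pM}\le n^{-CM/q}$. Take $C\ge C_1+3$ and sum over $q\le M\le n^2$. $\square$

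To apply the lemma to a matrix $X$, repeatedly delete a set $J$ of rows or of columns with $|J|<q\,s(J)$. This ends with a submatrix $Y$, which we call a *$q$-core*. If $h$ lines were deleted, then

$$\sigma(Y)\ge q,\qquad h\le q(\operatorname{rank}X-\operatorname{rank}Y).\tag{3.1}$$

**Lemma 3.2.** *Every nonzero $A$ satisfies $d(A)\le Cn\log n/\sigma(A)$.*

*Proof.* Since $d(A)\le n$, we may assume $\sigma(A)\ge C\log n$. Put $q=\lfloor\sigma(A)/2\rfloor$, and assume the conclusion of Lemma 3.1 for $B=A$. Let $Y$ be a $q$-core of a completion $X$, and let $\rho=r-\operatorname{rank}Y$. By (3.1), $h\le q\rho$.

Take $2q$ disjoint row bases and $2q$ disjoint column bases of $A$. They form $4q^2$ invertible $r\times r$ blocks. In each block, the number of deleted lines plus the number of positions of $E$ is at least $\rho$. Summing gives $2qh+|E|\ge4q^2\rho$, so $|E|\ge2q^2\rho$.

If $\rho\ge1$, this contradicts Lemma 3.1. Hence $\rho=0$ and $Y=X$, and the lemma gives $|E|<q$. One of the row bases and one of the column bases then avoid $E$, and the cross formula gives $X=A$. $\square$

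With (2.2), this recovers the bound $d(A)\le C\mu_0r\log n$, which is known from [3, 4]. We need the form involving $\sigma(A)$ because the same quantity controls the obstructions of Section 2.

**Theorem 3.1.** *Every nonzero nonnegative $n\times n$ matrix satisfies*

$$d(A)\le C\log n\cdot\min\{d_+(A)^3,\ \sqrt n\,d_+(A)\}.$$

*Proof.* Let $J$ attain $\sigma(A)$, and put $k=|J|$, $s=s(J)$ and $N=n/\sigma(A)=ns/k$. Lemma 2.1 gives $N\le C\sqrt n\,d_+$. We also have

$$N\le Cd_+^3.\tag{3.2}$$

For $s=1$, this is Lemma 2.4. For $2\le s\le\log n$, Lemma 2.3 and (2.1) give $N\le16sd_+^2\le32d_+^3$. For $s>\log n$, Lemma 2.1 gives $N\le Cd_+$. Now apply Lemma 3.2. $\square$

**Corollary 3.1.** *If $A\ge0$ is $\mu_0$-incoherent, then $d(A)/d_+(A)\le C(\mu_0r)^{2/3}\log n$. If all entries of $A$ are positive, then $d(A)/d_+(A)\le C\log n$.*

*Proof.* The first bound follows from Lemma 3.2, (3.2) and (2.2).

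For the second, let $J$ attain $\sigma(A)$, transposing if necessary so that $J$ consists of columns. Take $p=1/(4\sigma(A))$. With probability at least $3/4$, the first row has fewer than $s(J)$ observations in $J$. Some nonzero vector of the row space is then supported on the unobserved positions of that row. Adding a small multiple of it preserves positivity. Thus $d_+(A)\ge n/(4\sigma(A))$, and Lemma 3.2 applies. $\square$

**Remark 3.1.** The synthetic matrices of [10] are positive, so their saving in identifiability is at most logarithmic. A polynomial saving requires zero entries.

## 4 Extremal examples

### 4.1 The matrices and the sampling pattern

The *row types* are the 8 vertices and 12 edge midpoints $x$ of the cube $[-1,1]^3$. A *column type* is a function of $x$. The six *common* types are $1\pm x_1$, $1\pm x_2$ and $1\pm x_3$, and each vanishes on a face of the cube. The eight *rare* types are

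$$g_v(x)=1+\tfrac12\big(\langle v,x\rangle-v_1v_2v_3\,x_1x_2x_3\big),\qquad v\in\{\pm1\}^3.$$

These are majority functions. At a vertex $x$, the value $g_v(x)$ is $2$ if $x$ agrees with $v$ in at least two coordinates, and $0$ otherwise. At an edge midpoint, every column type takes the average of its values at the two ends.

Let $k$ be an integer with $\log n\le k\le n/\log^2n$. The matrix $A=A_{n,k}$ has $k$ columns of each rare type. Its other columns are divided as evenly as possible among the common types, and its $n$ rows among the row types. If row $i$ has type $x^i$ and column $j$ has type $g$, then $A_{ij}=g(x^i)\in\{0,1,2\}$.

The matrix has rank five, and its common columns have rank four. A *large class* is the set of rows of one type, or the set of columns of one common type. Each large class has at least $n/21$ elements.

**Lemma 4.1.** *We have $d(A_{n,k})\ge n\log n/(32k)$.*

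*Proof.* This is the missed row argument of [2]. At rate $p=\log n/(32k)$, a row has no rare observation with probability $(1-p)^{8k}\ge n^{-1/2}$. Such a row exists with probability $1-o(1)$. Add to it a nonzero vector of the row space supported on the rare columns. $\square$

For the bound on $d_+$, fix a large constant $C_*$ and put

$$\lambda=np=C_*\max\Big\{\frac{\sqrt n}{k},\ \Big(\frac{n\log n}{k}\Big)^{1/3}\Big\}.$$

Then

$$\lambda\ge C_*\log n,\qquad kp=o(1),\qquad kp\lambda^2\ge C_*^3\log n,\qquad n(kp)^2\ge C_*^2.\tag{4.1}$$

Let $\Omega=\Omega_1\cup\Omega_2$, where the two parts are independent samples of rate $p$. Neighbours and neighbourhoods $\Gamma(\cdot)$ refer to $\Omega_1$ unless stated otherwise. We use three pieces of notation.

- For a set $Z$ of lines on one side, $\partial Z$ is the set of lines on the other side which, in some large class on the side of $Z$, have no neighbour outside $Z$.
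- For a set $B$ of rows, a common type $f$, a row type $x$ and a rare type $g$, the set $W(B;f,x,g)$ consists of the columns $j\notin\partial B$ of type $f$ that start a path $j,i',j'$ in $\Omega_1$. Here $i'\notin B$ must have type $x$, and $j'\notin\partial B$ must have type $g$.
- We put $c_1=1/168$ and $b=\lceil Kn\log n/\lambda^2\rceil$, where $K$ is a large absolute constant chosen before $C_*$.

**Lemma 4.2.** *With probability greater than $1/2$, the following all hold.*

*(P1) Every matrix of rank at most $10$ that vanishes on $\Omega_1$ becomes zero after deleting at most $Cn\log n/\lambda$ lines.*

*(P2) If $|Z|<c_1n$, then $|\partial Z|\le20|Z|/(c_1\lambda)$. In particular, $\partial\emptyset=\emptyset$, and $|\partial B|\le k/2$ whenever $|B|\le9b$.*

*(P3) For any two disjoint sets $S,S'$ of $b$ rows, $\Gamma(S)\cap\Gamma(S')$ contains more than $b$ columns of each common type.*

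*(P4) Every set $B$ of rows with $1\le|B|\le9b$ contains a row that has an $\Omega_2$-neighbour in every set $W(B;f,x,g)$.*

*(P5) For every row type and every two distinct rare types, some row of that type is observed in a column of each of the two types.*

*Proof.* For (P1), let $q=\lceil C\log n/p\rceil$ and take a $q$-core, so that $h\le10q$. A nonzero core contains $q^2$ disjoint invertible blocks, and hence at least $q^2$ nonzero entries. Lemma 3.1, applied to the zero matrix, excludes this with probability $1-o(1)$.

We now use the fact that a binomial variable of mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.

For (P2), let $S$ be a set of at most $1/p$ lines on one side, and let $Q$ be a large class on the other. The mean of $|\Gamma(S)\cap Q|$ is at least $\lambda|S|/42$. Take a union bound, and pass to subsets of size $\lfloor1/p\rfloor$ for larger $S$. With probability $1-o(1)$, this gives

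$$|\Gamma(S)\cap Q|\ge c_1\min\{n,\lambda|S|\}\quad\text{for all }S,Q.\tag{4.2}$$

Apply (4.2) to the set of lines all of whose neighbours in $Q$ lie in $Z$, and sum over the at most 20 classes. This proves the first statement of (P2). The remaining statements follow because (4.1) gives $9b\le c_1k\lambda/40<c_1n$ for large $C_*$.

For (P3), we have $bp\le1$. The count in question is therefore binomial with mean at least

$$\frac n{21}\Big(\frac{bp}2\Big)^2\ge\frac{K}{84}\,b\log n\ge24\,b\log n.$$

It is at most $b$ with probability at most $n^{-3b}$, and there are at most $6n^{2b}$ cases.

For (P4), condition on a sample $\Omega_1$ satisfying (4.2). At least $k/2$ columns of type $g$ lie outside $\partial B$. By (4.2), they have at least $c_1k\lambda/4$ neighbours of type $x$ outside $B$. Applying (4.2) again and discarding $\partial B$ gives

$$|W(B;f,x,g)|\ge c\min\{n,k\lambda^2\}.$$

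By (4.1), $p|W(B;f,x,g)|\ge cC_*\log n$. A given row thus misses one of these boundedly many sets in $\Omega_2$ with probability at most $n^{-3}$. These events are independent for different rows. So (P4) fails with probability at most $\sum_{l\ge1}n^ln^{-3l}=o(1)$.

Finally, (P5) fails with probability at most $20\cdot28\exp(-n(kp)^2/84)$, which is less than $1/4$ for large $C_*$. $\square$

### 4.2 Uniqueness of the nonnegative completion

Assume (P1)–(P5), and let $X$ be a nonnegative completion. Write $X_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^5$. We may apply any invertible linear map to all the $u_i$ and its inverse transpose to all the $v_j$.

Put $\hat x^i=(1,x^i)\in\mathbb R^4$, and identify affine functions on the cube with vectors in $\mathbb R^4$. We write $f_j$ for the type of a common column $j$.

**Lemma 4.3.** *In suitable coordinates, $u_i=(\hat x^i,z_i)$ with $z_i\in\mathbb R$ for all but at most $9b$ rows.*

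*Proof.* By (P1), $X=A$ after deleting sets $Z$ of rows and $Z'$ of columns, each of size at most $Cn\log n/\lambda<c_1n$. By (P2) and the choice of $K$, each of $\partial Z$, $\partial Z'$ and $\partial\partial Z$ has at most $b$ elements.

Choose four remaining rows and four remaining common columns that form an invertible block. Choose coordinates in which their vectors are $(\hat x^i,0)$ and $(f_j,0)$. Then every row $i\notin Z$ has $u_i=(\hat x^i,z_i)$, and every common column $j\notin Z'$ has $v_j=(f_j,\gamma_j)$. Moreover, $z_i\gamma_j=0$ for all these pairs.

If all these $\gamma_j$ vanish, then the observations of any row $i\notin\partial Z'$ force the first four coordinates of $u_i$ to be $\hat x^i$, and we are done.

Otherwise $z_i=0$ for all $i\notin Z$. Every common column $j\notin\partial Z$ then has the form $v_j=(f_j,\gamma_j)$. Write $u_i=(\xi_i,z_i)$ for all rows. At each observed position of such a column,

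$$\langle\hat x^i-\xi_i,f_j\rangle=z_i\gamma_j.\tag{4.3}$$

If $z_i=0$ and $i\notin\partial\partial Z$, this gives $\xi_i=\hat x^i$.

For the rows with $z_i\ne0$, put $\eta_i=(\hat x^i-\xi_i)/z_i$. Fix a common type $f$, and order these rows by $\langle\eta_i,f\rangle$. Suppose there are at least $2b$ of them. By (P3), one of the first $b$ and one of the last $b$ share a neighbour of type $f$ outside $\partial Z$. By (4.3), their values are equal. In every case, therefore, $\langle\eta_i,f\rangle$ is constant apart from at most $2b$ rows.

Using four independent types $f$, we see that $\eta_i$ equals one vector $\eta$ apart from at most $8b$ rows. The change of coordinates $(\xi,z)\mapsto(\xi+z\eta,z)$ proves the lemma. $\square$

Fix these coordinates. Call row $i$ *good* if $u_i$ has the form $(\hat x^i,z_i)$, and let $B$ be the set of the other rows. Let $L(x)$ and $U(x)$ be the minimum and maximum of $z_i$ over the good rows of type $x$.

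Consider a column $j\notin\partial B$ of type $g$, common or rare, and write $v_j=(a_j,\gamma_j)$. It is observed in a good row of every type. If $\gamma_j=0$, then $g=a_j$. In this case $j$ is common and $v_j=(f_j,0)$, and we call $j$ *standard*.

If $\gamma_j\ne0$, call $j$ *lower* when $\gamma_j>0$ and *upper* when $\gamma_j<0$. Put

$$\ell_j=-a_j/\gamma_j,\qquad\zeta_j=\ell_j+g/\gamma_j.$$

Then $\ell_j$ is affine, and $X_{ij}=\gamma_j(z_i-\ell_j(x^i))$ on good rows. The observations and the constraint $X\ge0$ give the following.

**(a)** If a good row $i$ is observed in column $j$, then $z_i=\zeta_j(x^i)$. Hence $L\le\zeta_j\le U$.

**(b)** If $j$ is lower, then $\ell_j\le L$, and $\ell_j=\zeta_j=L$ wherever $g=0$. If $j$ is upper, then $\ell_j\ge U$, and $\ell_j=\zeta_j=U$ wherever $g=0$.

Changing the sign of the last coordinate interchanges lower and upper.

For a face $\Phi$ of the cube, list its vertices cyclically as $w_1,\dots,w_4$, with indices modulo 4. Put $m_a=(w_a+w_{a+1})/2$. Let $g_a$ denote the rare type $g_v$, where $v$ is the neighbour of $w_a$ outside $\Phi$. It equals $2$ at $w_a$ and $0$ at the other three vertices of $\Phi$. Define

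$$\varphi(h)=h(w_1)-h(w_2)+h(w_3)-h(w_4).$$

This vanishes exactly when $h$ agrees with an affine function on the four vertices. Thus $\varphi(\zeta_j)=0$ for a nonstandard common column, and $\varphi(\zeta_j)\ne0$ for a column of type $g_a$.

**Lemma 4.4.** *Every row is good.*

*Proof.* Let $f$ be a common type, vanishing on the face $\Phi$. We claim that, for some $x$ and $g$, all columns in $W(B;f,x,g)$ are standard.

First suppose $L=U$ at the four vertices of $\Phi$. By (P2), some column of type $g_1$ lies outside $\partial B$, and (a) gives $\varphi(L)\ne0$. A nonstandard common column outside $\partial B$ would give $\varphi(L)=0$. So any choice of $x$ and $g$ works.

Otherwise, label the vertices so that $L(w_2)<U(w_2)$, and take $x=m_1$ and $g=g_1$. Suppose $j\in W(B;f,x,g)$ is not standard, and let $j,i',j'$ be its path. We may assume $j$ is lower. By (b), $\zeta_j=L$ on $\Phi$, so $\varphi(L)=0$. By (a),

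$$\zeta_{j'}(w_1)+\zeta_{j'}(w_2)=2\zeta_{j'}(m_1)=2z_{i'}=2\zeta_j(m_1)=L(w_1)+L(w_2).$$

Since $\zeta_{j'}\ge L$, we obtain $\zeta_{j'}=L$ at $w_1$ and $w_2$. As $g_1(w_2)=0$ and $L(w_2)<U(w_2)$, the column $j'$ must be lower. Then (b) gives $\zeta_{j'}=L$ at $w_3$ and $w_4$ too. Thus $\varphi(\zeta_{j'})=\varphi(L)=0$, a contradiction. The claim follows.

If $B\ne\emptyset$, then (P4) gives a row $i\in B$ that is observed in a standard column of every common type. These observations force the first four coordinates of $u_i$ to be $\hat x^i$, contrary to $i\in B$. $\square$

**Lemma 4.5.** *We have $X=A$.*

*Proof.* Now $B$ and $\partial B$ are empty. It suffices to prove $L=U$. Indeed, every column of $X$ is then constant on each row type, and it is observed on each row type.

Suppose $L(x)<U(x)$. Choose and label a face $\Phi$ so that $x\in\{w_3,m_3\}$. Then $g_1(x)=g_2(x)=0$. In the rest of the proof, we consider only rows with types in $\Phi$ and columns of types $g_1,\dots,g_4$. For a column $j$ of type $g_a$, (b) gives

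$$\begin{aligned}(-1)^{a-1}\varphi(L)&=L(w_a)-\ell_j(w_a)\ge0&&\text{if $j$ is lower},\\(-1)^{a-1}\varphi(U)&=U(w_a)-\ell_j(w_a)\le0&&\text{if $j$ is upper}.\end{aligned}\tag{4.4}$$

By (P5), some row of type $x$ is observed in columns of types $g_1$ and $g_2$. If one were lower and the other upper, then (a) and (b) would give $L(x)=U(x)$. So we may assume both are lower, and (4.4) gives $\varphi(L)=0$.

Subtracting an affine function from the last coordinate, we may take $L=0$ at the vertices of $\Phi$. For every lower column, $\ell_j$ now vanishes at three vertices, and hence on $\Phi$. Therefore

$$X_{ij}=|\gamma_j|\,z_i\qquad(j\text{ lower}).\tag{4.5}$$

For each $a$, (P5) gives a row $i_a$ of type $m_a$ observed in columns $j_a,j_a'$ of types $g_a,g_{a+2}$. The observed values are $1$ and $0$. By (4.5), the two columns are not both lower. Taking $a=1,2$, we find upper columns whose types have both parities, and (4.4) gives $\varphi(U)=0$.

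Let $H$ be the affine function on $\Phi$ that equals $U$ at the vertices. As before,

$$X_{ij}=|\gamma_j|\,\big(H(x^i)-z_i\big)\qquad(j\text{ upper}).\tag{4.6}$$

Both kinds of columns occur, so $0\le z_i\le H(x^i)$ on $\Phi$.

By (4.6), $j_a$ and $j_a'$ are not both upper either, so they are of opposite kinds. Divide (4.5) and (4.6) by their factors $|\gamma_j|$ and add them in row $i_a$. This gives $H(m_a)=1/|\gamma_{j_a}|$.

Column $j_a$ is also observed in a row of type $w_a$, with value $2$. Consequently,

$$H(w_a)\ge\frac2{|\gamma_{j_a}|}=2H(m_a)=H(w_a)+H(w_{a+1}).$$

This holds for every $a$, and $H\ge0$, so $H=0$. Then $z_i=0$ on $\Phi$, contradicting $L(x)<U(x)$. $\square$

The sample $\Omega$ has rate at most $2p$, so Lemmas 4.1–4.5 give the following result.

**Theorem 4.1.** *For $\log n\le k\le n/\log^2n$,*

$$d(A_{n,k})\ge\frac{n\log n}{32k},\qquad d_+(A_{n,k})\le C\max\Big\{\frac{\sqrt n}k,\ \Big(\frac{n\log n}k\Big)^{1/3}\Big\}.$$

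Table 1 lists three cases.

*Table 1: Orders of the total number of samples for $A_{n,k}$.*

| $k$ | Necessary without $X\ge0$ | Sufficient with $X\ge0$ |
|---|---|---|
| $n/\log^2n$ | $n\log^3n$ | $n\log n$ |
| $n^{1/4}$ | $n^{7/4}\log n$ | $n^{5/4}\log^{1/3}n$ |
| $\log n$ | $n^2$ | $n^{3/2}/\log n$ |

We can now state the full answer.

**Theorem 4.2.** *Let $F_n(t)$ be the supremum of $d(A)$ over nonzero nonnegative $n\times n$ matrices with $d_+(A)\le t$. For $t\ge C\log n$,*

$$c\min\{t^3,\ t\sqrt n\log n,\ n\}\ \le\ F_n(t)\ \le\ C\min\{t^3\log n,\ t\sqrt n\log n,\ n\}.$$

*Moreover, $\sup_A d(A)/d_+(A)=\Theta(\sqrt n\log n)$. The lower bounds are attained by matrices of rank five with entries in $\{0,1,2\}$.*

*Proof.* The upper bounds follow from Theorem 3.1 and $d(A)\le n$.

For the lower bound, let $C_2$ be the constant in Theorem 4.1, put $\tau=t/C_2\ge2\log n$, and take

$$k=\big\lceil\max\{n\log n/\tau^3,\ \sqrt n/\tau,\ \log n\}\big\rceil\le n/\log^2n.$$

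Then $d_+(A_{n,k})\le t$ and $d(A_{n,k})\ge\frac1{64}\min\{\tau^3,\tau\sqrt n\log n,n\}$.

Finally, $k=\lceil\log n\rceil$ gives $d\ge n/64$ and $d_+\le C\sqrt n/\log n$, which proves the statement about the ratio. $\square$

**Remark 4.1.** Every line of $A_{n,k}$ occurs at least $k$ times, so this matrix is $\mu_0$-incoherent with $\mu_0r=n/k$. For $k\ge n^{1/4}$, Theorem 4.1 gives $d/d_+\ge c(\mu_0r\log n)^{2/3}$. The exponent $2/3$ in Corollary 3.1 is therefore optimal.

## 5 Conclusions

We have compared the sample sizes at which a low rank matrix is determined with and without nonnegativity. Up to logarithmic factors, the constraint can reduce the number of samples per row from $d$ to $\max\{d^{1/3},d/\sqrt n\}$, and no further. The largest saving is a factor of order exactly $\sqrt n\log n$.

The bounds of Theorem 4.2 agree up to constants for $t\ge n^{1/4}\log^{1/2}n$. Below that point, a gap of at most a factor $\log n$ remains. It also remains open whether the Riemannian methods of [10], or another efficient general method, can realize a polynomial saving.
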